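\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ad}{ad}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\hat{\mathcal{N}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ia}{\mathfrak{a}}
\newcommand{\ib}{\mathfrak{b}}
\newcommand{\ie}{\mathfrak{e}}

\begin{document}

\title{The Eventual Unobservable Subspace of the EKF under Arbitrary Inputs, Sensor Schedules and Resets: Nonsingular Analytic Models with Generic Initialization}
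\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the observability mismatch of the extended Kalman filter (EKF) on time-varying nonlinear systems. We assume that the filter is real analytic, that its propagation is generically nonsingular, that measurements keep arriving, and that they have densities. The inputs, the sensor schedule and the noise covariances may vary arbitrarily in time, and covariance resets are allowed. For each such model and almost every initial estimate and covariance, we determine the unobservable subspace of the estimator with probability one. From a finite time fixed by the model, it consists exactly of the directions that remain unobservable under all state corrections, including those that the Kalman gain cannot produce. Without a reset, this subspace is state-independent. With or without a reset, we obtain the number of directions eventually lost and a necessary and sufficient condition for eventual observability matching. Under our assumptions, this turns an inclusion stated by Hao, Tian and He into an equality and extends their matching condition. Counterexamples show that generic initialization, nonsingularity and the initial transient cannot be omitted. In planar cooperative localization with a recurrently connected schedule in which every robot keeps observing, three standard filters retain exactly two, three and zero unobservable directions, whatever the inputs.
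\end{abstract}

\section{Introduction}

In cooperative localization (CL) and in simultaneous localization and mapping (SLAM), some directions of the state space cannot be inferred from the measurements. The EKF linearizes at estimates that are corrected at every update, and the resulting linear system can have fewer unobservable directions than the real one. The filter then reports information that the data do not contain \cite{julier,huangcl,huangslam}. Remedies include constraints on the Jacobians \cite{huangcl,huangslam}, invariant errors \cite{barrau,brossard}, and transformations of the error or the covariance \cite{song,hao,use,teqf}.

Hao, Tian and He \cite[Theorems 1--3]{hao} proposed a general explanation. For a system with time-varying inputs and noise covariances, they state that the unobservable subspace of the estimator is state-independent, that it is contained in that of the nominal system, and that the two agree exactly when the latter is state-independent. These statements do not identify the subspace when a mismatch occurs. They also need hypotheses, as Section~\ref{sec:examples} shows.

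The difficulty is that the linearization points are not free. A correction lies in the range of the Kalman gain, which may be a single line, and the gain is determined by the past. An observability matrix can therefore have high rank at generic points and low rank along every run of the filter. For a prescribed input sequence and sensor schedule, there is also no stationarity and no excitation condition to rely on.

We prove that, after a finite transient, the restriction to Kalman corrections has no effect on the unobservable subspace. All results assume an analytic filter with generically nonsingular propagation, infinitely many informative updates, and measurements with densities. They hold for almost every initialization, with probability one. The contributions are the following.
\begin{itemize}
\item We identify the unobservable subspace of the estimator for \emph{every} sequence of inputs, sensors and noise covariances. Scalar measurements, zero process noise and covariance resets are included (Theorem~\ref{thm:main}).
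\item For filters without a reset, we show that this subspace is eventually state-independent and give a formula for it (Theorem~\ref{thm:const}).
\item We count the directions that are eventually lost and characterize eventual matching, also when the unobservable subspace depends on the state (Theorem~\ref{thm:match} and Corollary~\ref{cor:reset}).
\item We compute the subspace for three CL filters under arbitrary inputs, for recurrently connected schedules in which every robot keeps observing (Proposition~\ref{prop:cl}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} states the main results, and Section~\ref{sec:reset} specializes them to transformations and resets. Section~\ref{sec:cl} treats CL, Section~\ref{sec:discussion} examines the hypotheses, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

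\subsection{Inconsistency Analysis}

Julier and Uhlmann \cite{julier} exhibited the inconsistency of EKF-SLAM. Huang et al.\ \cite{huangcl,huangslam} traced it to a loss of unobservable directions. That the loss occurs with probability one is usually argued informally from the presence of noise; see, for example, \cite{brossard,use}. Similarly, the argument for \cite[Theorem 1]{hao} notes that an invariance relation is not guaranteed for random measurements. It does not exclude that the relation holds for all corrections available to the filter.

\subsection{Transformation-Based Estimators}

The link between matching and state-independence is due to Song, Zhao and Huang \cite{song} and to Hao et al.\ \cite{hao}. The equivalence in \cite[Theorem 3]{song} assumes invertible dynamics, observability ranks that are independent of the state and the inputs and saturate after one step, and one of two further kernel conditions. We need neither the rank conditions nor the kernel conditions. We do assume analyticity, which \cite{song} does not.

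Tian, He and Hao carried the transformation design over to equivariant filters \cite{teqf}. For visual-inertial navigation, they also showed that a state-dependent subspace can be preserved by realigning it after a correction \cite{use}. The condition in Corollary~\ref{cor:reset} is their alignment idea. We prove that it is necessary as well as sufficient in our setting, and Theorem~\ref{thm:main} determines what survives when it fails.

\subsection{Lie Group-Based Estimators}

The right-invariant EKF preserves the unobservable directions that come from changes of reference frame \cite{barrau,brossard}. Recent geometric filters add a covariance reset after each correction, using the Jacobian of the exponential map or parallel transport \cite{maurer,ge}. The transition matrix then depends on the correction itself, so these filters fall outside the linearization analyzed in \cite[Section III]{hao}.

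\section{Observability Mismatch Analysis}\label{sec:analysis}

\subsection{Problem Statement}

Let $k=0,1,\dots$ count the measurement updates. All propagation steps between two updates are composed into one. The inputs and the choice of sensors are absorbed in the subscript $k$.

The predicted estimate $x_k=\hat{x}_{k|k-1}$ lies in a connected real analytic manifold $\cX$, for example $\RR^n$. Its error covariance $P_k$ has size $n\times n$, and $P_0\succ0$. Given measurements $y_k\in\RR^{p_k}$, the filter computes
\begin{align}
\Pi_k&=(I+P_kH_k^\top R_k^{-1}H_k)^{-1}P_k,\label{eq:post}\\
d_k&=\Pi_kH_k^\top\mu_k,\quad \mu_k=R_k^{-1}\big(y_k-h_k(x_k)\big),\label{eq:corr}\\
x_{k+1}&=\varphi_k(x_k,d_k),\label{eq:state}\\
P_{k+1}&=A_k\Pi_kA_k^\top+Q_k.\label{eq:prior}
\end{align}
Here $H_k$ and $R_k$ are evaluated at $x_k$, while $A_k$ and $Q_k$ are evaluated at $(x_k,d_k)$. Thus $\Pi_k$ is the updated covariance before any reset, and $d_k$ is the usual Kalman correction.

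A filter is in \emph{standard form} if
\begin{equation}\label{eq:standard}
\begin{aligned}
\varphi_k(x,d)&=f_k(x\boxplus d),\\
A_k(x,d)&=F_k(x\boxplus d)\,M_k(x,d),
\end{aligned}
\end{equation}
where all maps are analytic, $x\boxplus0=x$, the map $d\mapsto x\boxplus d$ is a local diffeomorphism at $0$, and $M_k(x,0)=I$. In applications, $f_k$ is the noise-free dynamics, $F_k$ is its Jacobian in the chosen error coordinates, and $M_k$ is the \emph{reset}. The classical EKF has $x\boxplus d=x+d$ and $M_k=I$.

We make three assumptions.
\begin{itemize}
\item[\textbf{A1}] The maps $\varphi_k,A_k,Q_k$ are real analytic on $\cX\times\RR^n$, and $h_k,H_k,R_k$ are real analytic on $\cX$. Moreover $Q_k\succeq0$, $R_k\succ0$ and $H_k\not\equiv0$.
\item[\textbf{A2}] For each $k$, there is a point at which $A_k(\cdot,0)$ and the differential of $\varphi_k(\cdot,0)$ are invertible.
\item[\textbf{A3}] Each finite record $(y_0,\dots,y_\ell)$ has a density.
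\end{itemize}
No relation is imposed between the models at different times. Assumption A3 holds under independent, additive, nondegenerate Gaussian measurement noise, even if the filter model is wrong. An \emph{initialization} is a pair $(x_0,P_0)$, and ``almost every'' refers to Lebesgue measure in charts.

Start from any $x_k=x$, choose any corrections $d_k,\dots,d_{\ell-1}\in\RR^n$, and run \eqref{eq:state}. The observability matrix of this path is
\begin{equation}\label{eq:obs}
\cO_{k,\ell}(x;d_k,\dots,d_{\ell-1})=
\begin{bmatrix}H_k\\ H_{k+1}A_k\\ \vdots\\ H_\ell A_{\ell-1}\cdots A_k\end{bmatrix}.
\end{equation}
We write $\hat\cO_{k,\ell}$ for its value along the run of the filter.

\begin{definition}
The unobservable subspaces of the \emph{estimator} and of the \emph{nominal system} are
\[
\hN_k=\bigcap_{\ell\ge k}\Ker\hat\cO_{k,\ell},\qquad
\cN_k(x)=\bigcap_{\ell\ge k}\Ker\cO_{k,\ell}(x;0).
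\]
As in \cite[Definition 1]{hao}, they \emph{match} at time $k$ if $\hN_k=\cN_k(x_k)$.
\end{definition}

\subsection{The Estimator's Subspace and Matching Conditions}

We answer three questions.
\begin{itemize}
\item \textbf{Q1}: Which directions does the estimator leave unobservable?
\item \textbf{Q2}: When are these directions state-independent?
\item \textbf{Q3}: How many directions are lost, and when is none lost?
\end{itemize}
The answers use a subspace that involves no covariance and no measurement.

\begin{definition}
The \emph{persistent subspace} is
\[
\cC_k(x)=\bigcap_{\ell\ge k}\ \bigcap_{d_k,\dots,d_{\ell-1}\in\RR^n}\Ker\cO_{k,\ell}(x;d_k,\dots,d_{\ell-1}).
\]
Put $c_k=\min_x\dim\cC_k(x)$ and $\nu_k=\min_x\dim\cN_k(x)$.
\end{definition}

\begin{lemma}\label{lem:dim}
Under A1 and A2, both minima are attained for almost every $x$. The sequences $c_k$ and $\nu_k$ are nondecreasing, and $c_k\le\nu_k<n$.
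\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Denote the limits by $c_\infty$ and $\nu_\infty$, and define the finite time
\[
k_0=\min\{k: c_k=c_\infty\}.
\]
For a periodic model, $c_k$ is both periodic and monotone, so $k_0=0$. The main theorem answers Q1.

\begin{theorem}\label{thm:main}
Assume A1--A3. For almost every initialization, with probability one,
\begin{equation}\label{eq:main}
\hN_k=\cC_k(x_k)\quad\text{and}\quad\dim\hN_k=c_\infty
\end{equation}
for all $k\ge k_0$. Consequently, for $k<k_0$,
\[
\hN_k=\{v\in\Ker\hat\cO_{k,k_0}: A_{k_0-1}\cdots A_kv\in\cC_{k_0}(x_{k_0})\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a filter in standard form, let $\cB_k$ be the set of all $v\in\RR^n$ such that
\begin{equation}\label{eq:B}
H_\ell(\xi_\ell)F_{\ell-1}(\xi_{\ell-1})\cdots F_k(\xi_k)v=0
\end{equation}
for all $\ell\ge k$ and all $\xi_k,\dots,\xi_\ell\in\cX$. Equivalently, $(\cB_k)$ is the largest sequence of state-independent subspaces with $H_k(x)\cB_k=0$ and $F_k(x)\cB_k\subseteq\cB_{k+1}$ for all $x$. The next theorem answers Q2 for filters without a reset.

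\begin{theorem}\label{thm:const}
Assume A1--A3 and the standard form with $M_k=I$. Then $\cC_k(x)=\cB_k$ for all $x$ and all $k\ge k_0$, and $k_0$ is the first time at which $\dim\cB_k$ reaches its limit. For almost every initialization, with probability one, $\hN_k=\cB_k$ for all $k\ge k_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

The answer to Q3 does not require the standard form.

\begin{theorem}\label{thm:match}
Assume A1--A3. For almost every initialization, with probability one, $\hN_k$ is a subspace of $\cN_k(x_k)$ of codimension $\nu_k-c_\infty$ for every $k\ge k_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For a set of initializations of positive measure, with positive probability, $\dim\hN_k=\dim\cN_k(x_k)$ for infinitely many $k$.
\item[(b)] For almost every initialization, with probability one, the subspaces match at all $k\ge k_0$.
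\item[(c)] $c_\infty=\nu_\infty$.
\item[(d)] For all large $k$ and almost every $(x,d)$,
\[
A_k(x,d)\,\cN_k(x)=\cN_{k+1}(\varphi_k(x,d)).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

\begin{remark}
The exceptional initializations may depend on the model sequence. However, the proof gives \eqref{eq:main} whenever every finite window $\hat\cO_{k,\ell}$ has its maximal rank. Suppose that the inputs are fixed, that the active sensors are chosen from a finite list, and that the readings of all candidate sensors satisfy A3. There are then only countably many finite schedules. Hence Theorem~\ref{thm:main} holds simultaneously for all schedules satisfying A1 and A2, including those chosen from the data, as in outlier gating.
\end{remark}

\section{Transformations and Covariance Resets}\label{sec:reset}

For a filter in standard form, matching is decided by the action of the reset on the nominal subspace.

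\begin{corollary}\label{cor:reset}
Assume A1--A3 and the standard form. The conditions of Theorem~\ref{thm:match} hold if and only if, for all large $k$,
\begin{equation}\label{eq:align}
M_k(x,d)\,\cN_k(x)=\cN_k(x\boxplus d)
\end{equation}
for almost every $(x,d)$. If $M_k=I$, they hold if and only if $\cN_k$ is almost everywhere constant for each large $k$.
\end{corollary}
\begin{proof}
Take $k$ with $\nu_k=\nu_\infty$. For almost every $(x,d)$, the point $z=x\boxplus d$ has $F_k(z)$ invertible and $F_k(z)\cN_k(z)=\cN_{k+1}(f_k(z))$, by Appendix~\ref{app:generic}. Cancelling $F_k(z)$ turns condition (d) into \eqref{eq:align}.

Let $M_k=I$. An almost everywhere constant $\cN_k$ satisfies \eqref{eq:align}. Conversely, condition (c) and Theorem~\ref{thm:const} give $\cN_k(x)=\cB_k$ for $k\ge k_0$ and almost every $x$.
\end{proof}

The transformed filters of \cite{song,hao} use $M_k(x,d)=T(x\boxplus d)^{-1}T(x)$, where $T(x)\cN_k(x)$ is state-independent. This choice satisfies \eqref{eq:align}. The corollary applies equally to resets that have no such factorization. Since $\cN_k$ depends on the future inputs and sensors, the same reset can satisfy \eqref{eq:align} for one motion and violate it for another.

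\section{Application in Multi-Robot Cooperative Localization}\label{sec:cl}

\subsection{Problem Statement of CL}

We use the model of \cite{hao}. There are $m\ge2$ planar robots with positions $p_i$ and headings $\psi_i$. Let $J$ be the rotation by $\pi/2$. One sampling step is
\[
p_i\leftarrow p_i+e^{\psi_iJ}u_i,\qquad \psi_i\leftarrow\psi_i+\theta_i,
\]
where the increments $(u_i,\theta_i)$ form any prescribed sequence. At each step, some ordered pairs $(i,j)$ provide a noisy measurement of $e^{-\psi_iJ}(p_j-p_i)$.

Call a pair \emph{recurrent} if it is measured infinitely often. We assume that the recurrent pairs form a connected undirected graph on the robots, and that every robot is the observer $i$ of some recurrent pair.

We compare two error coordinates. The classical errors are $(\delta p_i,\delta\psi_i)$. The right-invariant errors $e_i=(e_i^p,e_i^\psi)\in\mathfrak{se}(2)$ are defined by $\delta p_i=e_i^p+e_i^\psi Jp_i$ and $\delta\psi_i=e_i^\psi$. They are also the coordinates of transformation T2 in \cite{hao}. The full-order reset of \cite{maurer} multiplies $e_i$ by
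\[
\mathcal{J}(d^i)=\sum_{j\ge0}\frac{\ad_{d^i}^{\,j}}{(j+1)!},
\]
where $d^i$ is the correction applied to robot $i$.

\subsection{Unobservable Subspaces of Three Estimators}

\begin{proposition}\label{prop:cl}
Fix any inputs, any schedule as above, and noise covariances as in A1. Assume A3. For almost every initialization, with probability one, the following hold for all $k\ge0$.
\begin{enumerate}
\item[(i)] For the classical EKF, $\hN_k$ is the two-dimensional space of common translations.
\item[(ii)] For the right-invariant EKF without reset, and for the transformed EKF with T2, $\hN_k$ is the three-dimensional space $\{e_1=\dots=e_m\}$.
\item[(iii)] For the right-invariant EKF with full-order reset, $\hN_k=\{0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
All these filters are in standard form and satisfy A1 and A2. This includes the exact update of \cite{hao} for T2, which is $p\leftarrow(I-d^\psi J)^{-1}(p+d^p)$ and $\psi\leftarrow\psi+d^\psi$ for each robot.

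(i) Up to a rotation, the linearized measurement of $(i,j)$ is $\delta p_j-\delta p_i-\delta\psi_iJ(p_j-p_i)$. It vanishes at all states exactly when $\delta\psi_i=0$ and $\delta p_i=\delta p_j$. Propagation preserves each $\delta\psi_i$, so all of them vanish on $\cB_k$. Propagation then acts as the identity on $\cB_k$, and connectivity makes all $\delta p_i$ equal. Conversely, common translations satisfy \eqref{eq:B}. Theorem~\ref{thm:const} applies with $k_0=0$.

(ii) Here $F_k=I$. Up to a rotation, the linearized measurement is $\pi_j(e_j-e_i)$, where $\pi_j(e)=e^p+e^\psi Jp_j$. It vanishes at all states exactly when $e_i=e_j$. Theorem~\ref{thm:const} again applies with $k_0=0$.

(iii) Let $(e_1,\dots,e_m)\in\cC_k(x)$, and choose an update after $k$ at which robot $i$ observes some robot $j$. Apply a correction $d^i$ to robot $i$ at time $k$, and no other correction. The path of robot $j$ is unchanged, so $\pi_j(e_j-\mathcal{J}(d^i)e_i)=0$ for all $d^i$, with $\pi_j$ fixed. The linear term gives $\pi_j([d^i,e_i])=0$. Brackets in $\mathfrak{se}(2)$ are translations, on which $\pi_j$ is injective. Thus $e_i$ is central, and hence zero. Therefore $\cC_k(x)=\{0\}$ for all $k$ and $x$, and Theorem~\ref{thm:main} applies.
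\end{proof}

The nominal system always has at least three unobservable directions, and it can have more. Four stationary robots that observe one another in a directed cycle give eight equations for twelve unknowns, so $\nu_\infty\ge4$. In that situation, even the filters in (ii) almost surely lose a direction for almost every initialization.

\section{Beyond the Results: A Discussion}\label{sec:discussion}

\subsection{Necessity of the Restrictions}\label{sec:examples}

The examples below use the classical EKF. Superscripts in parentheses denote coordinates.

\begin{example}[Initialization]
On $\RR^2$, let $f_k(x)=x$, $h_k(x)=\|x\|^2/2$, $Q_k=P_0=I$, $R_k=1$ and $x_0\ne0$. By induction, $x_0$ is an eigenvector of every covariance, and every estimate is a multiple of $x_0$, almost surely nonzero. Hence $\hN_k=x_k^\perp=\cN_k(x_k)$, whereas $\cB_k=\{0\}$. So ``almost every initialization'' cannot be replaced by ``every initialization''. Matching holds although $\cN_k$ is state-dependent, contrary to the unconditional form of \cite[Theorem 3]{hao}.
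\end{example}

\begin{example}[Transient]
On $\RR^3$, let $h_k(x)=x^{(1)}$. Let $f_0$ add $x^{(2)}x^{(3)}$ to $x^{(1)}$, and let $f_k$ be the identity for $k\ge1$. Then $c_0=0$, $c_\infty=2$ and $k_0=1$. For almost every initialization, $\hN_0$ is almost surely spanned by $(0,z^{(2)},-z^{(3)})$, where $z=x_0+d_0$. This line depends on $y_0$ and is not contained in $\cN_0(x_0)$. Thus \eqref{eq:main}, state-independence and the inclusion can all fail at time $k_0-1$.
\end{example}

\begin{example}[Singular propagation]
On $\RR^3$, let $h_k(x)=x^{(1)}$ and $f_k(x)=(x^{(2)}x^{(3)},x^{(1)},x^{(1)})$. Then $\cC_k(x)=\{0\}$. However, $\Ker F_k(z)$ is nonzero and lies in $\Ker H_k$ for every $z$. Hence $\hN_k\ne\{0\}$ at every time on every run, and A2 cannot be omitted.
\end{example}

\subsection{Limitations}

The results concern ranks. They do not measure the amount of spurious information or compare the accuracy of filters. They do not certify a prescribed initialization, such as a diagonal $P_0$. Assumption A1 excludes models with singular points, such as a perspective camera at zero depth. The error dimension is fixed, and sigma-point filters are not covered.

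\section{Conclusions and Future Work}\label{sec:conclusion}

Under A1--A3 and for almost every initialization, the estimator eventually retains exactly the directions that survive arbitrary corrections, with probability one. This holds for every input sequence, sensor schedule and analytic reset, and it yields a matching condition and a count of the lost directions. Two questions remain open here: how to describe the exceptional initializations, and how to treat state augmentation and marginalization.

\appendix

\subsection{Preliminaries and Proof of Lemma~\ref{lem:dim}}\label{app:generic}

\subsubsection{One step of the filter}
Let $\cS=\cX\times\{\Pi\succ0\}$, with points $s=(x,\Pi)$. We regard the $\mu_k$ as free variables and write $s_{k+1}=\Gamma_k(s_k,\mu_k)$. This map is analytic near every point with $\Pi\succeq0$. Thus $\hat\cO_{k,\ell}$ is an analytic function of $s_k\in\cS$ and $\mu_k,\dots,\mu_{\ell-1}$.

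For one step, use primes for quantities at time $k+1$, and put
\begin{gather*}
\Theta=H'^\top R'^{-1}H',\qquad \Psi=(I+P'\Theta)^{-1}A,\\
\Omega=A^\top H'^\top(H'P'H'^\top+R')^{-1}H'A.
\end{gather*}
From $A=(I+P'\Theta)\Psi$ we obtain
\begin{equation}\label{eq:openclosed}
H'Av=0\ \text{ or }\ H'\Psi v=0\quad\Longrightarrow\quad\Psi v=Av.
\end{equation}

Hold $x$ and $d$ fixed and replace $\Pi$ by $\Pi+\Delta$, with $\Delta$ small or positive semidefinite. Then $\Psi$ and $\Pi'$ become
\begin{equation}\label{eq:riccati}
\tilde\Psi=\Psi(I+\Delta\Omega)^{-1},\qquad \tilde\Pi'=\Pi'+\tilde\Psi\Delta\Psi^\top.
\end{equation}
Indeed, $\tilde P'=P'+A\Delta A^\top$ and $\Omega=A^\top\Theta\Psi$, so $(I+\tilde P'\Theta)\Psi=A(I+\Delta\Omega)$. Also,
\[
\tilde\Pi'-\Pi'=(I+\tilde P'\Theta)^{-1}(\tilde P'-P')(I+\Theta P')^{-1}.
\]
In particular, the derivative of $\Pi'$ in the direction $\Delta$ is $\Psi\Delta\Psi^\top$.

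\subsubsection{Genericity}
A nonzero analytic function on a connected manifold has a null zero set \cite{mityagin}. We use two consequences.

\textbf{G1.} Call a family of subspaces \emph{generically analytic} if some globally analytic vector functions form a basis of it outside the zero set of a nonzero analytic function. The span of any collection of analytic vectors has this property: select a finite subcollection and a minor that attain the maximal rank. By Cramer's rule, so does the common kernel of any collection of analytic rows. The property is therefore preserved by finite sums and intersections, and by images and preimages under analytic linear maps. A common kernel attains its minimal dimension on an open set of full measure, and it has a local analytic basis there.

\textbf{G2.} Preimages of null sets under $\varphi_k$, $\varphi_k(\cdot,0)$, $\Gamma_k$ and $\Gamma_k(\cdot,0)$ are null. Each of these maps is a submersion at one point, and hence outside a closed null set. For $\Gamma_k(\cdot,0)$, the differential is block triangular, with blocks $D_x\varphi_k(x,0)$ and $\Delta\mapsto\Psi\Delta\Psi^\top$, which are invertible at the point given by A2. The same conclusion holds for $\boxplus$ in \eqref{eq:standard}. Also, $A_k$ is invertible almost everywhere, as a function of $(x,d)$, of $(s,\mu)$, or of $x$ with $d=0$.

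For infinite sequences of $\mu$ or $d$, ``almost every'' refers to a product of standard Gaussian measures.

\subsubsection{Dimensions}
Let $\cW_k(s)$ be the common kernel of $\hat\cO_{k,\ell}$ over all $\ell$ and all $\mu_k,\mu_{k+1},\dots$, starting from $s_k=s$. Then
\begin{equation}\label{eq:chain}
\cC_k(x)\subseteq\cW_k(x,\Pi)\subseteq\cN_k(x)\subseteq\Ker H_k(x).
\end{equation}
Let $\omega_k=\min_s\dim\cW_k(s)$. Let $n-\rho_k$ be the largest rank of $\hat\cO_{k,\ell}$ over all $\ell$, $s_k$ and $\mu$. By G1, the dimensions of $\cC_k,\cW_k,\cN_k,\hN_k$ equal $c_k,\omega_k,\nu_k,\rho_k$ almost everywhere.

By definition, $A_k$ maps each of these four subspaces into its counterpart at time $k+1$, with $d=0$ in the case of $\cN_k$. By G2, the four dimension sequences are nondecreasing. Together with \eqref{eq:chain} and $H_k\not\equiv0$, this proves Lemma~\ref{lem:dim}.\hfill$\square$

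\subsection{Two Auxiliary Lemmas}

The first lemma shows that, for a generic covariance, the closed-loop measurement rows cannot return infinitely often to a proper subspace of the observable covectors.

\begin{lemma}\label{lem:mix}
Consider a linear system $(A_k,H_k,Q_k,R_k)_{k\ge0}$ with $A_k$ invertible, $Q_k\succeq0$ and $R_k\succ0$. Suppose that its unobservable subspaces $\cN_k$ all have the same dimension. Let $b_k$ be a nonzero row in the row space of $H_k$. Let $\Psi_{k:0}(\Pi)=\Psi_{k-1}\cdots\Psi_0$ be computed from $\Pi_0=\Pi$. Then, for almost every $\Pi\succ0$, every infinite subfamily of the rows $b_k\Psi_{k:0}(\Pi)$ spans the annihilator of $\cN_0$.
\end{lemma}
\begin{proof}
We have $A_k\cN_k=\cN_{k+1}$. Choose bases in which $\cN_k$ is spanned by the last coordinates. Then $A_k$ and $\Psi_k$ are block lower triangular, and $H_k$ and $b_k$ vanish on the last block. The leading blocks of $P_k,\Pi_k,\Psi_k$ obey the recursions of the reduced system. We may thus assume $\cN_k=\{0\}$ for all $k$.

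It suffices to show that, for each infinite set $\cK$, the rows with $k\in\cK$ have rank $n$ over the field of rational functions of $\Pi$. One then takes $\Pi$ outside the zero sets of the countably many nonzero minors.

Let $L_k$, $\Pi_k^0$ and $\Omega_k$ be the values of $\Psi_{k:0}$, $\Pi_k$ and $\Omega$ for $\Pi=0$. Each $L_k$ is invertible. Put $G_k=\sum_{j<k}L_j^\top\Omega_jL_j$. Then
\begin{equation}\label{eq:floquet}
\begin{aligned}
\Psi_{k:0}(\Pi)&=L_k(I+\Pi G_k)^{-1},\\
\Delta_k:=\Pi_k-\Pi_k^0&=\Psi_{k:0}(\Pi)\,\Pi L_k^\top.
\end{aligned}
\end{equation}
Formulas of this kind are standard in Riccati theory; compare \cite{delmoral}. These two follow by induction from \eqref{eq:riccati} and
\[
(I+\Delta_k\Omega_k)L_k=L_k(I+\Pi G_k)^{-1}(I+\Pi G_{k+1}).
\]

Suppose that $v^\top(G_\ell-G_k)v=0$. Then $H_{j+1}A_jL_jv=0$ for $k\le j<\ell$, and \eqref{eq:openclosed} gives $L_{j+1}v=A_jL_jv$. Thus $A_kL_kv$ is unobservable on $[k+1,\ell]$. Since $\cN_{k+1}=\{0\}$, we get $G_\ell\succ G_k$ for all large $\ell$. After passing to an infinite subset of $\cK$, the matrices $D_k=G_k^{-1}$ exist and have invertible pairwise differences.

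Suppose that the rank is less than $n$. By \eqref{eq:floquet}, there is a nonzero polynomial vector $v(\Pi)$ such that
\[
a_k^\top(\Pi+D_k)^{-1}v(\Pi)=0\qquad(k\in\cK),
\]
where $a_k^\top=b_kL_kD_k\ne0$ is constant. Fix $k$, and put $X=\Pi+D_k$ and $Y=\adj X$. By Jacobi's identity, $\det X$ divides every $2\times2$ minor of $Y$. It therefore divides each entry of
\[
(a_k^\top Ya_k)Yv-(a_k^\top Yv)Ya_k=(a_k^\top Ya_k)Yv.
\]
The determinant of a symmetric matrix of indeterminates is irreducible \cite[\S61]{bocher}. It does not divide $a_k^\top Ya_k$, which is nonzero and has degree $n-1$. Hence it divides $Yv$.

Thus each $v_k=(\Pi+D_k)^{-1}v$ is a polynomial vector of degree less than that of $v$. These infinitely many vectors lie in a finite-dimensional real space. There is a finite relation $\sum_k\kappa_kv_k=0$ with real coefficients and some $\kappa_j\ne0$. Hence $\sum_k\kappa_k(\Pi+D_k)^{-1}$ has identically zero determinant. Evaluate this matrix at $\Pi=\varepsilon I-D_j$ and multiply it by $\varepsilon$. As $\varepsilon\to0$, it tends to $\kappa_jI$, a contradiction.
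\end{proof}

We use standard facts on localization, primary decomposition, Nakayama's lemma and the Nullstellensatz \cite{am}. For an ideal $\ia$ of $\CC[v]=\CC[v_1,\dots,v_n]$, let $\ia_{v^*}$ be its localization at the point $v^*\in\CC^n$. A polynomial $\gamma$ lies in $\ia_{v^*}$ exactly when $g\gamma\in\ia$ for some polynomial $g$ with $g(v^*)\ne0$. The second lemma is an application of the classical determinant trick \cite[Proposition 2.4]{am}.

\begin{lemma}\label{lem:quad}
Let $\ia$ be generated by quadratic forms $q_1,\dots,q_t$. Let $W\subset\CC^n$ be a subspace of dimension $r<n$. Suppose that a nonzero linear form $\lambda$ lies in $\ia_{v^*}$ for every $v^*\notin W$. Then $t\ge n-r$.
\end{lemma}
\begin{proof}
Restrict all polynomials to a complement of $W$ on which $\lambda$ is not identically zero. Let $v_1,\dots,v_{n-r}$ be coordinates there. The ideal $(\ia:\lambda)$ of the restricted ring has no zero except the origin. By the Nullstellensatz, it contains all forms of some degree $j\ge1$.

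Let $\beta$ be the column of all monomials of degree $j-1$. Comparing degrees gives $\lambda v_i\beta=E_i\beta$, where the entries of the square matrix $E_i$ are constant linear combinations of $q_1,\dots,q_t$. Hence $\det(\lambda v_iI-E_i)=0$, so $\lambda v_i$ is algebraic over $\CC(q_1,\dots,q_t)$. The same then holds for $\lambda^2$, which is a linear combination of the $\lambda v_i$, and for $v_i^2=(\lambda v_i)^2/\lambda^2$. This field therefore has transcendence degree $n-r$, and $t\ge n-r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We show that $\rho_\infty\le\omega_\infty\le c_\infty$. For the second inequality, the response of $\cW_k$ to rank-one changes of the covariance is encoded by quadratic forms. If some correction exposed a vector of $\cW_k$, there would be too few of these forms to satisfy Lemma~\ref{lem:quad}.

\medskip\noindent\emph{Step 1: $\rho_\infty\le\omega_\infty$.}
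Choose $k$ with $\rho_k=\rho_\infty$, and choose $\ell>k$ such that $\hat\cO_{k,\ell}$ has maximal rank $n-\rho_\infty$. Almost everywhere, $\hN_k=\Ker\hat\cO_{k,\ell}$. Thus the subspace
\[
A_{\ell-1}\cdots A_k\Ker\hat\cO_{k,\ell}
\]
has dimension $\rho_\infty$ and lies in $\hN_\ell$. It depends only on $(s_k,\mu_k,\dots,\mu_{\ell-1})$. By Fubini's theorem, for almost every such history it is unobservable for almost every continuation. By continuity it is unobservable for every continuation, so it lies in $\cW_\ell(s_\ell)$. Now G2 gives $\omega_\ell\ge\rho_\infty$.

\medskip\noindent\emph{Step 2: the ideals.}
In Steps 2--6 we discard finitely many updates, so that $\omega_k=r$ and $\nu_k=\nu<n$ for all $k$. We may assume $r>0$. Let $\cS_k$ be the open set of full measure where $\dim\cW_k=r$. Fix vectors $\bar\mu_k$ such that $b_k(x)=\bar\mu_k^\top H_k(x)\not\equiv0$.

Consider a pair $\zeta=(s,w)$ with $s=(x,\Pi)\in\cS_k$ and $w\in\cW_k(s)$. For $v\in\RR^n$, take differentiable curves $\Pi(\tau)$ and $w(\tau)\in\cW_k(x,\Pi(\tau))$ that start at $\Pi$ and $w$, with $\dot\Pi(0)=vv^\top$. Define
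\[
q_\zeta(v)=\dot w(0)\bmod\cW_k(s).
\]
If $O$ is an analytic matrix whose kernel is $\cW_k$ near $s$, then
\begin{equation}\label{eq:q}
O(s)\,q_\zeta(v)=-\big(\partial_\Pi O(s)[vv^\top]\big)w.
\end{equation}
So $q_\zeta$ is independent of the curves and is quadratic in $v$. By \eqref{eq:chain}, its values lie in $\cN_k(x)/\cW_k(s)$. Define three homogeneous ideals of $\CC[v]$:
\begin{itemize}
\item $\ia_k(\zeta)$ is generated by the components of $q_\zeta$;
\item $\ie_k(x)$ is generated by the linear forms vanishing on $\cN_k(x)$;
\item $\ib_k(\zeta)=\bigcup_{i\ge0}(\ia_k(\zeta):\ie_k(x)^i)$.
\end{itemize}
For almost every $x$,
\begin{equation}\label{eq:count}
\ia_k(\zeta)\text{ is generated by }\nu-r<n-r\text{ quadratic forms}.
\end{equation}
Since $(\ib_k:\ie_k)=\ib_k$, no associated prime of $\CC[v]/\ib_k$ contains $\ie_k$.

Using a basis of $\cW_k$ from G1, parametrize the pairs $\zeta$ by the connected manifold $\cS\times\RR^r$, outside the zero set of a nonzero analytic function. This defines ``almost every $\zeta$''. In \eqref{eq:q}, one globally analytic $O$ can be used outside such a zero set. By G1, the degree-$j$ parts of
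\[
(\ia_k:\ie_k^i)\quad\text{and}\quad\big((\ia_k:\ie_k^i):b_kv\big)
\]
are generically analytic for all $i$ and $j$. Call $\zeta$ \emph{typical} if it avoids the countably many zero sets involved. Almost every $\zeta$ is typical, and two facts follow.
\begin{itemize}
\item[\textbf{T1}] At a typical $\zeta$, each form in $\ib_k(\zeta)$ extends to a continuous family of forms of the same degree that lie in $\ib_k(\tilde\zeta)$, for $\tilde\zeta$ near $\zeta$.
\item[\textbf{T2}] The linear form $b_k(x)v$ is a nonzerodivisor modulo $\ib_k(\zeta)$ either at all typical points or at none.
\end{itemize}
For T1, the form lies in some $(\ia_k:\ie_k^i)$, whose relevant graded part has an analytic basis near $\zeta$. For T2, the dimensions of the graded parts of $\ib_k$ and $(\ib_k:b_kv)$ are the same at all typical points.

\medskip\noindent\emph{Step 3: transport.}
Call a step $(s,\mu)$ \emph{regular} if $s\in\cS_k$, $s'=\Gamma_k(s,\mu)\in\cS_{k+1}$, and $A$ is invertible. This is an open condition. It holds for almost every $(s,\mu)$, and for almost every $s$ when $\mu=0$. For a regular step, $A\cW_k(s)=\cW_{k+1}(s')$, and we call $\zeta'=(s',Aw)$ the successor of $\zeta$. By G2 and the invertibility of $A$, preimages of null sets under $(\zeta,\mu)\mapsto\zeta'$ are null. The same holds with $\mu$ fixed at $0$.

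If $\mu^\top H_k(x)v=0$, replacing $\Pi$ by $\Pi+\tau vv^\top$ does not change the correction \eqref{eq:corr}. Hence $x'$, $A$ and $Q$ do not change. By \eqref{eq:riccati}, the derivative of $\Pi'$ is $(\Psi v)(\Psi v)^\top$. Applying $A$ to the curve $w(\tau)$ gives
\[
q_{\zeta'}(\Psi v)=A\,q_\zeta(v)\quad\text{whenever }\mu^\top H_k(x)v=0.
\]
Let $\Psi^*$ denote substitution of $\Psi v$ for $v$. A polynomial that vanishes on a real hyperplane is divisible by its defining form. Therefore
\begin{equation}\label{eq:transport}
\Psi^*\ia_{k+1}(\zeta')\subseteq\ia_k(\zeta)+\big(\mu^\top H_k(x)v\big).
\end{equation}

When $\mu=0$, the identity for $q$ holds for all $v$. Moreover, for almost every $x$, \eqref{eq:openclosed} gives $\Psi\cN_k(x)=A\cN_k(x)=\cN_{k+1}(x')$. Thus, for $\mu=0$ and almost every $\zeta$,
\begin{equation}\label{eq:nominal}
\Psi^*\ia_{k+1}=\ia_k,\quad \Psi^*\ie_{k+1}=\ie_k,\quad \Psi^*\ib_{k+1}=\ib_k.
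\end{equation}

\medskip\noindent\emph{Step 4: nonzerodivisors.}
We claim that there is $k_1$ such that $b_k(x)v$ is a nonzerodivisor modulo $\ib_k(\zeta)$ for all $k\ge k_1$ and all typical $\zeta$.

Otherwise, by T2, it is a zerodivisor at all typical points for infinitely many $k$. Follow a pair $\zeta_0$ with all $\mu_k=0$. For almost every $\zeta_0$, all successors are typical and \eqref{eq:nominal} holds at every step. For almost every $x_0$, the linear system along this path satisfies the hypotheses of Lemma~\ref{lem:mix}. By Fubini's theorem, we can choose $\zeta_0$ so that the conclusion of that lemma holds as well.

By \eqref{eq:nominal}, infinitely many forms $b_k\Psi_{k:0}v$ are zerodivisors modulo $\ib_0(\zeta_0)$. The zerodivisors are the union of finitely many associated primes, so one of these primes contains infinitely many of the forms. By Lemma~\ref{lem:mix}, it contains $\ie_0$. This contradicts Step 2 and proves the claim.

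At a typical $\zeta$ with $k\ge k_1$, the vectors $\mu$ for which $\mu^\top H_k(x)v$ is a zerodivisor form a finite union of subspaces that omit $\bar\mu_k$. So $\mu^\top H_k(x)v$ is a nonzerodivisor for almost every $\mu$.

\medskip\noindent\emph{Step 5: the two ideals differ only at unobservable vectors.}
Put
\[
\cZ_k(\zeta)=\{v^*\in\CC^n:\ib_k(\zeta)_{v^*}\ne\ia_k(\zeta)_{v^*}\}.
\]
We prove that, for $k\ge k_1$ and almost every $\zeta$,
\begin{equation}\label{eq:support}
\cZ_k(\zeta)\subseteq\cW_k(s)\otimes\CC.
\end{equation}
Since $\ie_k^i\ib_k\subseteq\ia_k$ for some $i$, every element of $\ie_k$ vanishes on $\cZ_k$. In particular, $H_k(x)v^*=0$ for $v^*\in\cZ_k(\zeta)$.

We first show that small corrections carry $\cZ_k$ into $\cZ_{k+1}$. Take a typical $\zeta$ whose step with $\mu=0$ is regular, satisfies \eqref{eq:nominal}, and has a typical successor. Write $\ia,\ib$ for its ideals. Take $\mu$ such that $\eta=\mu^\top H_k(x)v$ is a nonzerodivisor modulo $\ib$. Let $v^*\in\cZ_k(\zeta)$.

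Suppose that $\ib\subseteq(\ia+(\eta))_{v^*}$. Each element of $\ib_{v^*}$ then has the form $a+\eta g$ with $a\in\ia_{v^*}$. Here $\eta g\in\ib_{v^*}$, so $g\in\ib_{v^*}$. Hence $\ib_{v^*}=\ia_{v^*}+\eta\,\ib_{v^*}$. Since $\eta(v^*)=0$, Nakayama's lemma gives $\ib_{v^*}=\ia_{v^*}$, which is false. There is therefore a homogeneous $\gamma\in\ib$ outside $(\ia+(\eta))_{v^*}$.

Let $\zeta_t$ and $\Psi_t$ be the successor and the closed-loop matrix for the step $(s,t\mu)$, which is regular for small $t$. By \eqref{eq:nominal} and T1, there is a continuous family $\gamma_t\in\Psi_t^*\ib_{k+1}(\zeta_t)$ of forms of one degree, with $\gamma_0=\gamma$. The forms of this degree in $(\ia+(\eta))_{v^*}$ constitute a fixed finite-dimensional subspace. So $\gamma_t$ stays outside it for small $t$. By \eqref{eq:transport}, $\gamma_t\notin(\Psi_t^*\ia_{k+1}(\zeta_t))_{v^*}$. This means that
\begin{equation}\label{eq:invariant}
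\Psi_tv^*\in\cZ_{k+1}(\zeta_t)\quad\text{for all small }t.
\end{equation}
In particular $H_{k+1}\Psi_tv^*=0$. By \eqref{eq:openclosed}, $\Psi_tv^*=Av^*$, where $A$ is evaluated on the same step.

We now prove the following by induction on $j$. For every $k\ge k_1$ and almost every $\zeta$, the matrix $\hat\cO_{k,k+j}$ annihilates $\cZ_k(\zeta)$ for all values of $\mu_k,\dots,\mu_{k+j-1}$.

The case $j=0$ was shown above. Assume the statement for $j$. By Step 3 and polar coordinates, for almost every $\zeta$ and almost every $\mu$, it applies to $\zeta_t$ for almost every $t$. Fix $v^*\in\cZ_k(\zeta)$ and the later variables $\mu_{k+1},\dots,\mu_{k+j}$. By \eqref{eq:invariant}, $\hat\cO_{k,k+j+1}v^*=0$ at $\mu_k=t\mu$ for almost every small $t$. Analyticity extends this to all $t$, and continuity extends it to all $\mu$. This completes the induction and proves \eqref{eq:support}.

\medskip\noindent\emph{Step 6: from Kalman corrections to all corrections.}
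Fix $k\ge k_1$. Call an analytic row $\alpha(x,d)$ on $\cX\times\RR^n$ \emph{admissible} if
\[
\alpha\big(x,\Pi b_k(x)^\top\big)\,\cW_k(x,\Pi)=0\quad\text{on }\cS_k.
\]
Differentiate this identity along $\Pi+\tau vv^\top$ and a curve $w(\tau)$. We obtain
\[
(b_k(x)v)\,\lambda(v)=-\alpha\,q_\zeta(v),\quad
\lambda(v)=\sum_{i=1}^nv_i\,\frac{\partial\alpha}{\partial d^{(i)}}\,w,
\]
where $\alpha$ and its derivatives are evaluated at $(x,\Pi b_k^\top)$. The polynomial $\alpha q_\zeta$ lies in $\ia_k(\zeta)$. By Step 4, $\lambda\in\ib_k(\zeta)$ for almost every $\zeta$. By \eqref{eq:support}, $\lambda\in\ia_k(\zeta)_{v^*}$ for every $v^*$ outside the $r$-dimensional space $\cW_k(s)\otimes\CC$. Lemma~\ref{lem:quad} and \eqref{eq:count} force $\lambda=0$.

By continuity, $\lambda=0$ for every $\zeta$. Thus each $\partial\alpha/\partial d^{(i)}$ is admissible, and by iteration so are all higher derivatives in $d$. For fixed $\zeta$, the analytic function $d\mapsto\alpha(x,d)w$ has zero Taylor series at $\Pi b_k^\top$. Hence
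\begin{equation}\label{eq:free}
\alpha(x,d)\,\cW_k(s)=0\quad\text{for all }s\in\cS_k,\ d\in\RR^n.
\end{equation}

We claim that $\cO_{k,k+j}(x;\cdot)\,\cW_k(s)=0$ for all $k\ge k_1$, all $s\in\cS_k$ and all corrections. For $j=0$, this is \eqref{eq:chain}. Assume it for $j$. Let $\beta(x')$ be a row of $\cO_{k+1,k+1+j}(x';\cdot)$, with its corrections fixed, and put
\[
\alpha(x,d)=\beta(\varphi_k(x,d))\,A_k(x,d).
\]
For a regular step, the induction hypothesis gives $\alpha(x,\Pi H_k^\top\mu)\cW_k(s)=0$. By continuity, this holds for all $s\in\cS_k$ and all $\mu$. So $\alpha$ is admissible, and \eqref{eq:free} proves the claim for $j+1$.

It follows that $\cW_k(s)\subseteq\cC_k(x)$ on $\cS_k$ for $k\ge k_1$. Therefore $\omega_\infty\le c_\infty$.

\medskip\noindent\emph{Step 7: conclusion.}
Return to the original time index. We have shown that $\rho_k\le c_\infty$ for all $k$.

The map $(x_0,P_0)\mapsto(x_0,\Pi_0)$ is a diffeomorphism onto an open subset of $\cS$. For a fixed initialization, the map from $(y_0,\dots,y_\ell)$ to $(\mu_0,\dots,\mu_\ell)$ is a triangular diffeomorphism. By A3, G1, G2 and Fubini's theorem, for almost every initialization, almost surely, all the countably many matrices $\hat\cO_{k,\ell}$ have their maximal rank. On this event, $\dim\hN_k=\rho_k\le c_\infty$.

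On every run, $\cC_k(x_k)\subseteq\hN_k$ and $\dim\cC_k(x_k)\ge c_k$. For $k\ge k_0$, these bounds give \eqref{eq:main}. The formula for $k<k_0$ follows by splitting the rows of the observability matrix at time $k_0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

Let $\cC_k'$ be the space of all $v$ such that $F_k(z)v\in\cC_{k+1}(f_k(z))$ for every $z\in\cX$. For fixed $v$, this condition is the vanishing of a family of analytic functions of $z$. It holds everywhere once it holds near one point. The points $x\boxplus d$ cover a neighborhood of $x$, so
\[
\cC_k(x)=\Ker H_k(x)\cap\cC_k'.
\]
Taking a generic $z$ gives $\dim\cC_k'\le c_{k+1}$. For $k\ge k_0$, we have $\dim\cC_k(x)\ge c_k=c_{k+1}$. Hence $\cC_k(x)=\cC_k'$ for every $x$.

For $k\ge k_0$, it follows that $H_k(x)\cC_k'=0$ and $F_k(x)\cC_k'\subseteq\cC_{k+1}'$ for all $x$. Thus $\cC_k'\subseteq\cB_k$. Conversely, $\cB_k\subseteq\cC_k(x)$ for all $k$ and $x$, by \eqref{eq:B}. So $\cB_k=\cC_k(x)$ for $k\ge k_0$, while $\dim\cB_k\le c_k<c_\infty$ for $k<k_0$. The last assertion follows from Theorem~\ref{thm:main}.\hfill$\square$

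\subsection{Proof of Theorem~\ref{thm:match}}\label{app:match}

By G2 and the change of variables in Step 7, for almost every initialization, almost surely, $\dim\cN_k(x_k)=\nu_k$ for all $k$. Theorem~\ref{thm:main} and \eqref{eq:chain} then give the stated codimension. Since $c_\infty\le\nu_k\le\nu_\infty$ for $k\ge k_0$, and $\nu_k=\nu_\infty$ for large $k$, conditions (a), (b) and (c) are equivalent.

Assume (c). For $k\ge k_0$, we have $\cN_k=\cC_k$ almost everywhere. By definition, $A_k(x,d)\cC_k(x)\subseteq\cC_{k+1}(\varphi_k(x,d))$. By G2, both sides have dimension $c_\infty$ for almost every $(x,d)$. This gives (d).

Assume (d), and take $k$ large. By iteration and G2, for almost every $x$, the space $\cN_k(x)$ is annihilated by every $\cO_{k,\ell}$ for almost all corrections. By continuity, it is annihilated for all corrections. Hence $\cN_k(x)=\cC_k(x)$ almost everywhere, which gives (c).\hfill$\square$

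\end{document}
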